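# Learners Must Bet: An Exact Theory of Conditional Guarantees under Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned monitor is trained once and then reused, so its error rate should be controlled conditionally on the training data. Known guarantees of this kind rest on sufficient conditions such as sample splitting or stability. We give a necessary and sufficient condition for data that are only assumed exchangeable. On a nonatomic sample space, a procedure has a conditional guarantee if and only if a single bet against exchangeability covers its failure probability. The result allows arbitrary learners, any finite permutation symmetry, and moment assumptions such as stability. For a symmetric learner, the bet can always be a hinge function of its own future error, with a stake chosen from the training data. The proof uses secret sharing to embed side information in the data without breaking their symmetry. We also solve the calibration problem exactly. For every finite or infinite exchangeable extension, the best training-conditional bound over all calibrated learners is the conditional value at risk of a beta-binomial or beta law. For example, Wilks' 95/95 tolerance bound needs 59 observations under independence and exactly 78 under infinite exchangeability.

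## 1 Introduction

Runtime monitors decide when a long-running agent should be stopped. A monitor learned from past trajectories is applied to many later runs. Its relevant false-intervention rate is therefore the conditional probability of an unnecessary stop, given the training sample. A training-conditional guarantee bounds this rate except on a small fraction of training samples. The same requirement arises for tolerance regions and conformal prediction sets.

Two lines of work provide such guarantees. The first assumes independent and identically distributed (i.i.d.) data. Calibration on a separate sample then has an exact beta law (Wilks, 1941; Vovk, 2013). Reusing the training sample can fail (Bian and Barber, 2023), and stability restores validity (Liang and Barber, 2025; Amann, 2025). The second line drops independence. Pestov (2010) treats infinite exchangeable sequences. In *Learn then Bet* (LeBet), Chen et al. (2026) need only a finite exchangeable extension and a stability condition, and obtain a bound in terms of conditional value at risk (CVaR). These results certify particular methods. They do not say what else could be certified, or whether CVaR is an artifact of the proof. This leaves the question: *Which procedures have conditional guarantees under exchangeability?*

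We answer this question with the following results.

1. **A complete characterization (Theorem 2).** A procedure is conditionally valid if and only if it has a betting certificate, with no loss in the confidence level. The procedure may be randomized, may be asymmetric, and may learn and calibrate on the same data. For symmetric procedures the certificate has an explicit hinge form.

2. **Consequences for every valid symmetric procedure (Corollaries 3–5).** The guarantee automatically survives arbitrary side information revealed over time, and every nontrivial deterministic bound can be improved by randomization. For monitors built from finitely many predicates, validity is a finite linear program. For a single binary outcome, conditional validity is exactly marginal validity with abstention.

3. **Infinite sequences (Theorem 6).** Passing from i.i.d. to exchangeable data replaces the indicator of failure by a hinge function, and changes nothing else.

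4. **The exact limit of calibration (Theorem 7).** For every calibrated learner, the conditional error can approximate any law below the beta-binomial in convex order. Consequently CVaR is the exact minimax bound.

## 2 Preliminaries

We write $[n]:=\{1,\ldots,n\}$ and $[x]_+:=\max\{x,0\}$. The total variation distance is $\sup_A|P(A)-Q(A)|$. For bounded random variables, $Y\le_{\rm cx}W$ means $\mathbb E\varphi(Y)\le\mathbb E\varphi(W)$ for every convex $\varphi:\mathbb R\to\mathbb R$. This holds exactly when some coupling has $\mathbb E[W\mid Y]=Y$ (Strassen, 1965). For $\beta\in(0,1)$,
$$\operatorname{CVaR}_\beta(W):=\min_u\{u+\mathbb E[W-u]_+/\beta\}.$$
This is the mean of the upper $\beta$ fraction of the law of $W$, and it is continuous in $\beta$ (Rockafellar and Uryasev, 2002).

For a stake $a\in[0,\infty]$ and an outcome $g\in\mathbb R$, define the **hinge payoff**
$$h(a,g):=[1+ag]_+\quad(a<\infty),\qquad h(\infty,g):=\begin{cases}\infty,&g>0,\\0,&g\le0.\end{cases}$$
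It is jointly lower semicontinuous, nondecreasing in $g$, and convex in each argument. The infinite stake is used for claims that are certain.

## 3 Problem Statement: Conditional Claims under Symmetry

The data are $\omega=(\omega_1,\ldots,\omega_N)$. Coordinate $i$ takes values in a standard Borel space $\Omega_i$ with a nonatomic reference probability $\lambda_i$. A group $\Gamma$ of permutations of $[N]$ acts by $(\gamma\omega)_i=\omega_{\gamma(i)}$, and coordinates in the same orbit share $(\Omega_i,\lambda_i)$. Put $\lambda:=\bigotimes_i\lambda_i$ and write
$$\overline f(\omega):=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}f(\gamma\omega).$$

We observe $S:=\omega_I$ for a fixed nonempty $I\subseteq[N]$. Let $\Gamma_I:=\{\gamma\in\Gamma:\gamma(I)=I\}$. For a subgroup $H$, let $\mathcal P_H$ be the set of $H$-invariant laws with a $\lambda$-density. The statistical model is
$$\mathcal P:=\{P\in\mathcal P_\Gamma:\mathbb E_P\,c(\omega)\le0\text{ componentwise}\},$$
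where $c=(c_1,\ldots,c_d)$ is bounded and measurable. We assume that some member of $\mathcal P$ satisfies all $d$ inequalities strictly. The case $d=0$ assumes symmetry alone. A stability assumption is expressed by $c_1=\mathbf 1_{\mathcal E}-\kappa$, where $\mathcal E$ is the event that exchanging training points changes the fit too much.

A **procedure** is a countable family of bounded measurable functions $G_j(\omega,U)$, where $U$ is an independent seed. It claims that every $G_j$ has nonpositive conditional mean. Its failure probability is
$$\operatorname{fail}(P):=P\bigl(\exists j:\ \mathbb E_P[G_j\mid S,U]>0\bigr).$$
The procedure is **valid at level $\beta$** if $\operatorname{fail}(P)\le\beta$ for all $P\in\mathcal P$. It is **symmetric** if it uses no seed and each $G_j$ is $\Gamma_I$-invariant.

**Example 1: training-conditional error.** Let $N=n+m$ and $I=[n]$, and let $\Gamma$ contain all permutations. Let $L(s,z)\in[0,1]$ be the probability that the monitor learned from $s$ stops the successful run $z$. For prediction sets, $L$ indicates miscoverage. Put
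$$W:=\frac1m\sum_{i=n+1}^{n+m}L(S,\omega_i),\qquad \rho:=\mathbb E[L(S,\omega_{n+1})\mid S]=\mathbb E[W\mid S].$$
The claim $\rho\le\delta(S)$ corresponds to $G=W-\delta(S)$. It is symmetric when $L$ and $\delta$ ignore the order of the training sample.

**Example 2: two intervention classes.** In the design of Chen et al. (2026), $\Gamma$ permutes successful and failed trajectories separately. A false-intervention guarantee is one claim of the preceding form. A detection guarantee has one claim for each time in the monitoring window.

**Example 3: conditioning on a test prefix.** Split each trajectory into two coordinates, a prefix and a remainder, and let $\Gamma$ permute these pairs. Adding the prefix of the next trajectory to $I$ gives claims conditional on both the training sample and that prefix. Test-conditional coverage has the same form.

## 4 Motivation: Why a Bet Should Exist

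Every hypothesis test is trivially a bet: pay the indicator of rejection. That construction is unavailable here, because the event that a conditional claim fails depends on the unknown law.

It is also not enough to check a procedure on each fixed population. Ignore densities for a moment and take $n=m=1$. Intervene when the new score exceeds the training score, and claim $\rho\le0.4$. If the scores are a random ordering of $\{x,x+1\}$, the claim fails with probability $1/2$. Now draw $x$ uniformly from $[M]$. Then $\rho=1/2$ except at the two extreme scores, and the claim fails with probability $1-1/(2M)$. Mixing has increased the failure probability by pooling good outcomes with bad ones.

A characterization must therefore address three questions.

1. **Which outcomes can a symmetric law pool?** Section 5 shows that the only restriction is symmetry under $\Gamma_I$.
2. **What protects against every pooling?** Section 6 shows that a bet is both necessary and sufficient.
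3. **What does this protection cost?** Section 7 computes the cost exactly for calibration.

## 5 Hiding Information in Symmetric Data

A **signal** is a finite-valued random variable $B$ whose conditional probabilities $P(B=r\mid\omega)$ are $\Gamma_I$-invariant functions of $\omega$. In Example 1, the indicator that $W$ exceeds a threshold is a signal for any symmetric learner. Revealing it appears to violate exchangeability, since it treats training and future runs differently. The next result shows that symmetric data can already contain it.

**Proposition 1 (Embedding of signals).** *Let $\omega$ have a law in $\mathcal P_\Gamma$, and let $B$ be a signal. On an enlarged probability space there are $\omega^1,\omega^2,\ldots$, with laws in $\mathcal P_\Gamma$, such that for every bounded measurable $G$,*
$$\mathbb E[G(\omega^\ell)\mid\omega^\ell_I]\longrightarrow\mathbb E[G(\omega)\mid S,B]\quad\text{in }L^1.$$

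*Proof.* See Appendix B. ∎

The construction prepares a signal for every set of coordinates that could have been observed, and splits it into random shares held by that set. The observed coordinates recover their own signal and learn nothing about the others. The shares are stored in distant binary digits, where they have a vanishing effect on any fixed measurable procedure.

## 6 Validity Is Betting

For measurable stakes $a_j(S)\in[0,\infty]$ and a symmetric procedure, put
$$\Phi_a(\omega):=\sup_j h\bigl(a_j(S),G_j(\omega)\bigr).$$

**Theorem 2 (Universality of betting).** *For every procedure and $\beta\in[0,1]$, the following are equivalent.*

1. *The procedure is valid at level $\beta$.*
2. *There are $\mu\in[0,\infty)^d$ and a bounded, measurable, $\Gamma_I$-invariant $\Phi\ge0$ such that*
$$\overline\Phi=\beta+\mu\cdot\overline c\quad\lambda\text{-a.e.},\qquad \operatorname{fail}(P)\le\mathbb E_P\Phi\quad\text{for every }P\in\mathcal P_{\Gamma_I}.$$

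*If the procedure is symmetric, they are also equivalent to:*

3. *There are $\mu\in[0,\infty)^d$ and stakes $a_j(S)$ such that $\overline{\Phi_a}\le\beta+\mu\cdot\overline c$, $\lambda$-a.e.*

*Proof.* See Appendix C. ∎

When $d=0$ and $\beta>0$, the variable $\Phi/\beta$ is an e-variable for the symmetry hypothesis: it is nonnegative and has mean one under every law in $\mathcal P_\Gamma$. The same bet bounds the failure probability throughout $\mathcal P_{\Gamma_I}$, which allows arbitrary shifts between training and future runs.

In Example 1 with $d=0$, part (3) gives an exact formula for every symmetric learner and bound:
$$\sup_{P\in\mathcal P_\Gamma}P\bigl(\rho>\delta(S)\bigr)=\min_{a}\ \operatorname*{ess\,sup}\ \overline{h\bigl(a(S),\,W-\delta(S)\bigr)}.\tag{1}$$
The right side contains no unknown distribution and no conditional expectation. The learner chooses a stake from its training sample, and its hinge payoff must average at most $\beta$ over the splits of almost every population.

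The CVaR argument of Chen et al. (2026) has exactly the form in part (3). It uses the constant stake $a=1/(\delta-u)$, for which $h(a,W-\delta)=a[W-u]_+$, and charges $\mu=a(1-u)$ for instability. Theorem 2 shows that this method becomes complete once the stake may depend on the sample.

**Corollary 3 (Finitely many predicates).** *Suppose the procedure is symmetric, and all $G_j$ and $c$ depend only on finite-valued features $x_i(\omega_i)$. Suppose the feature maps agree along orbits and each feature value has positive reference mass. Then the stakes in Theorem 2(3) can depend only on the features of $S$, and the inequality can hold at every $\omega$. Validity then extends to invariant laws satisfying $\mathbb Ec\le0$, with or without a density.*

This covers rule-set learners that read each trajectory through finitely many Boolean predicates over a finite window. With finitely many claims, their least valid level is the value of a finite linear program.

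**Corollary 4 (Automatic strengthening).** *Suppose a symmetric procedure is valid at level $\beta$, with stakes as in Theorem 2(3). Let $P\in\mathcal P$.*

1. *For every filtration $(\mathcal F_t)_{t\in\mathbb N}$ with $\sigma(S)\subseteq\mathcal F_0$,*
$$P\bigl(\exists t,j:\ \mathbb E[G_j\mid\mathcal F_t]>0\bigr)\le\beta.$$
2. *Every law $Q$ with $dQ/dP\le C$ satisfies $\operatorname{fail}(Q)\le C\beta$.*
3. *If $V$ is independent and uniform on $(0,1)$, then, with $V/0=\infty$ and $V/\infty=0$,*
$$P\bigl(\exists j:\ \mathbb E[G_j\mid S]>-V/a_j(S)\bigr)\le\beta.$$

Part (3) replaces a valid bound $\delta(S)$ by $\delta(S)-V/a(S)$ at the same level. The improvement is strict on almost every sample for which $W>\delta(S)$ has positive conditional probability, since the stake must be finite there.

**Corollary 5 (A single binary outcome).** *Let $G=W-\delta$, where $W\in\{0,1\}$ is $\Gamma_I$-invariant and $\delta\in(0,1)$ is constant. This claim is valid at level $\beta$ if and only if some measurable $\theta(S)\in[0,1]$ satisfies*
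$$\mathbb E_P[1-\theta(S)]+\delta^{-1}\mathbb E_P[\theta(S)W]\le\beta\qquad\text{for all }P\in\mathcal P.$$

*Proof of Corollaries 3–5.* See Appendix D. ∎

Corollary 5 applies to deterministic symmetric monitors in Example 1 with $m=1$, and in Example 3 for every extension size. In these settings there is only one route to a conditional guarantee. The procedure spends part of $\beta$ on abstaining and controls the remaining marginal error at $\delta$ times what is left.

The characterization also holds for infinite sequences. In Example 1, write $R_Q(s):=\int L(s,z)\,Q(dz)$.

**Theorem 6 (Infinite exchangeability).** *Let $L$ and $\delta$ be measurable, $[0,1]$-valued, and invariant under reordering the training sample. The following are equivalent.*

1. *$P(\rho>\delta(S))\le\beta$ for every mixture $P$ of i.i.d. laws $Q^\infty$ with $Q\ll\lambda_1$.*
2. *Some stake $a(S)$ satisfies $\mathbb E_{Q^n}h\bigl(a(S),R_Q(S)-\delta(S)\bigr)\le\beta$ for every $Q\ll\lambda_1$.*

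*Proof.* See Appendix E. ∎

The usual i.i.d. guarantee is part (2) with the hinge replaced by $\mathbf 1\{R_Q(S)>\delta(S)\}$.

## 7 The Exact Limit of Calibration

We remain in Example 1, with $1\le m\le\infty$. In this section all exchangeable laws are allowed, with or without densities. Learners are $\{0,1\}$-valued and invariant under reordering the training sample.

Call $L$ **$k$-calibrated** if there is an infinite set $Z$ such that
$$\sum_{i=1}^{n+1}L(z_{-i},z_i)=k\qquad\text{for all distinct }z_1,\ldots,z_{n+1}\in Z,$$
where $z_{-i}$ omits $z_i$. On exchangeable distinct points of $Z$, its marginal intervention rate is then $k/(n+1)$. Full conformal prediction at this level is $k$-calibrated for any symmetric score that has no ties on some infinite set. By Ramsey's theorem, every learner is $k$-calibrated for some $k\in\{0,\ldots,n+1\}$, with $Z$ inside any prescribed infinite set.

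The **threshold rule** uses a fixed measurable score with infinitely many values. It intervenes when the new score strictly exceeds the $k$th largest training score, and it is $k$-calibrated.

For $k\in[n]$, let $W_{k,\infty}\sim\operatorname{Beta}(k,n+1-k)$. For finite $m$, let $mW_{k,m}$ be binomial with parameters $m$ and $W_{k,\infty}$, given $W_{k,\infty}$.

**Theorem 7 (Exact minimax calibration).** *Let $k\in[n]$, $1\le m\le\infty$, and $\beta\in(0,1)$.*

1. *For every $k$-calibrated learner and every $Y\le_{\rm cx}W_{k,m}$, there are exchangeable laws along which $\rho$ converges to $Y$ in distribution.*
2. *The threshold rule satisfies $\mathbb E\varphi(\rho)\le\mathbb E\varphi(W_{k,m})$ under every exchangeable law, for every nondecreasing convex $\varphi$.*
3. *Over all $k$-calibrated learners, the least constant $\delta$ such that $P(\rho>\delta)\le\beta$ for all exchangeable $P$ is*
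$$\operatorname{CVaR}_\beta(W_{k,m}).$$
4. *If $\beta<1/2$ and $\delta$ may be random and independent of the data, its least possible median is $\operatorname{CVaR}_{2\beta}(W_{k,m})$.*

*The threshold rule attains both optima.*

*Proof.* See Appendix F. ∎

With zero instability, the bound $\delta_y(\beta)$ of Chen et al. (2026) equals $\operatorname{CVaR}_\beta(W_{k,m_y})$ for $n=n_y$ and $k=\lfloor n_y\epsilon_y\rfloor+1$. Their assumption makes $m_y+1$ unobserved trajectories exchangeable, counting the next one. After this one-point adjustment, their formula is optimal among all $k$-calibrated learners. Part (3) also shows that the i.i.d. beta quantile is invalid even for infinite exchangeable sequences.

## 8 Numerical Illustration

Take $k=1$ and $\delta=\beta=0.05$. Direct calculation gives
$$\operatorname{CVaR}_\beta(W_{1,\infty})=1-\frac n{n+1}\beta^{1/n},\qquad\operatorname{CVaR}_\beta(W_{1,1})=\min\Bigl\{1,\frac1{\beta(n+1)}\Bigr\}.$$
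The table lists the smallest sufficient training size. The last two rows are optimal over all $1$-calibrated learners.

| Assumption | Fixed bound | Randomized bound (median) |
|---|---:|---:|
| i.i.d. (Wilks' threshold rule) | 59 | – |
| Infinite exchangeability | 78 | 65 |
| Exchangeability with one future run | 399 | 199 |

## 9 Related Work

For marginal validity under exchangeability, conformal prediction is known to be universal (Vovk et al., 2005; Angelopoulos et al., 2024). Betting is universal for sequential tests and change detection (Ramdas et al., 2020; Ramdas, 2026), where the alarm whose frequency is controlled is observable. We know of no earlier counterpart for conditional guarantees.

The closest work is Chen et al. (2026), whose finite-extension model and CVaR argument prompted this paper. The beta-binomial law of the realized error of a threshold rule is known (Marques, 2023), and Theorem 7(2) and the upper bound in Theorem 7(3) follow from it. The matching statements for all learners are new. Robbins (1944) established a special role for order statistics among distribution-free tolerance limits. Corollary 5 gives a structural form, under exchangeability, to the limits on conditional coverage found by Vovk (2013) and Barber et al. (2021) for i.i.d. data.

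Several ingredients come from other fields.

- Optimizing over signals is Bayesian persuasion (Kamenica and Gentzkow, 2011). Its duality for a fixed prior is known (Dworczak and Martini, 2019), and the hinge formula for one random variable is the buffered probability of exceedance (Mafusalov and Uryasev, 2018).
- Rubin-Delanchy and Lawson (2014) characterize posterior predictive p-values by convex order. Their construction chooses both the model and the statistic, whereas Theorem 7 fixes the learner and requires exchangeability.
- Sharing a secret separately within each authorized set is due to Ito et al. (1987). Beimel et al. (2016) study related designs.
- Reduction to order-based algorithms by Ramsey's theorem appears in Moran et al. (1985). Distributions that hide ranks were constructed by Jakobsen (2015) and Gravin et al. (2022).
- Our randomized bounds use the randomized Markov inequality of Ramdas and Manole (2023).

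## 10 Discussion

A bet is more than a convenient way to prove a conditional guarantee under exchangeability. Every such guarantee has one, because symmetric data can carry arbitrary signals. For symmetric learners, Theorem 2 turns the statistical requirement into an equivalent hinge-loss constraint, so imposing that constraint during learning excludes no valid procedure.

The results have limitations. The certificate comes from duality, and the linear program in Corollary 3 is exponentially large. The worst-case laws are artificial and use very long tags, so restrictions that exclude them may permit better bounds. The assumptions $c$ must be fixed statistics. Stability conditions on law-dependent scores, such as the conditional means of Chen et al. (2026), are not covered by the converse. Finally, we do not characterize procedures that are valid only under independence.

## AI Disclosure

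This manuscript was written by an AI system. The proofs have not been machine-checked.

## Appendix A: Auxiliary Lemmas

A nonatomic standard probability space is isomorphic, modulo null sets, to $[0,1)$ with Lebesgue measure. Whenever laws have densities, we make this identification, using the same isomorphism along each orbit.

**Lemma 8 (Perturbing a conditional mean).** *Let $P,P'$ be laws of $(X,G)$, with $|G|\le1$, at total variation distance at most $\varepsilon$. Let $g(X),g'(X)\in[-1,1]$ be versions of the two conditional means of $G$. Then $\mathbb E_P|g-g'|\le4\varepsilon$.*

*Proof.* With $\phi:=\operatorname{sign}(g-g')$,
$$\mathbb E_P|g-g'|=(\mathbb E_P-\mathbb E_{P'})[\phi G]+(\mathbb E_{P'}-\mathbb E_P)[\phi g']\le4\varepsilon.\qquad∎$$

**Lemma 9 (Resampling; cf. Diaconis and Freedman, 1980).** *Let $P$ be exchangeable on $N>n$ coordinates. The law of its first $n+1$ coordinates is within $(n+1)^2/N$, in total variation, of a mixture of i.i.d. laws. If $P$ has a density, the mixture components can have densities.*

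*Proof.* Draw $\omega\sim P$ and sample its coordinates with replacement. The first $n+1$ indices are distinct except with probability at most $(n+1)^2/(2N)$. Given that they are distinct, the sample has the required law.

If $P$ has a density, first average it over dyadic cubes fine enough to change $P$ by at most $(n+1)^2/(2N)$. The new law is exchangeable. Given their dyadic intervals, its coordinates are independent and uniform on those intervals. Resample the intervals, and draw a fresh uniform point in each selected interval. ∎

**Lemma 10 (Convex compactness; cf. Delbaen and Schachermayer, 1994).** *Let $a_1,a_2,\ldots$ be $[0,\infty]$-valued random variables. There are finite convex combinations $\tilde a_k$ of $a_k,a_{k+1},\ldots$ that converge almost surely in $[0,\infty]$ along a subsequence.*

*Proof.* Let $v_k$ be the infimum of $\mathbb Ee^{-a}$ over such combinations. The sequence $v_k$ is nondecreasing and bounded. Choose $\tilde a_k$ within $1/k$ of the infimum. For $l\ge k$, the midpoint $(\tilde a_k+\tilde a_l)/2$ is eligible for $v_k$, so
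$$\mathbb E\bigl(e^{-\tilde a_k/2}-e^{-\tilde a_l/2}\bigr)^2\le v_l-v_k+2/k.$$
Hence $e^{-\tilde a_k/2}$ is Cauchy in $L^2$, and a subsequence converges almost surely. ∎

**Lemma 11 (Hidden ranks; Jakobsen, 2015; Gravin et al., 2022).** *For $n<N$ and $\varepsilon>0$, there are random positive integers $x_1<\cdots<x_N$ such that, for every $n$-subset $K\subseteq[N]$, the laws of $x_K$ and $x_{[n]}$ are within $\varepsilon$ in total variation.*

*Proof.* We include a short argument. Put $\eta:=\varepsilon/\binom Nn$. For each $K$, let $f_K$ map the $n$-subsets of $[M]$ to $[-1,1]$. Color each $n$-subset $y$ by $(\lfloor f_K(y)/\eta\rfloor)_K$. The number of colors is bounded independently of $M$ and $f$. For $M$ large, Ramsey's theorem therefore gives, for every $f$, an $N$-set $x$ whose $n$-subsets all have one color. It satisfies
$$\sum_K\bigl(f_K(x_K)-f_K(x_{[n]})\bigr)\le\varepsilon.$$
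By the minimax theorem, one law of $x$ satisfies this inequality in expectation for all $f$. Maximizing over $f$ bounds the sum of the $L^1$ distances by $\varepsilon$. ∎

## Appendix B: Proof of Proposition 1

### B.1 Sharing a Signal

**Lemma 12 (Symmetric tags).** *Let $\omega$ have any $\Gamma$-invariant law, and let $B$ be a signal. There are an integer $D$ and tags $T_1,\ldots,T_N\in\{0,\ldots,D-1\}$, coupled with $(\omega,B)$, such that:*

1. *the law of $((\omega_i,T_i))_{i\in[N]}$ is $\Gamma$-invariant;*
2. *$B$ is a function of $T_I$;*
3. *$T_I$ and $\omega$ are conditionally independent given $B$.*

*Proof.* Identify the values of $B$ with a cyclic group $\mathbb Z_q$. Write $\chi(\omega)$ for the conditional law of $B$. We construct the triple $(\omega,B,T)$ with the prescribed law of $(\omega,B)$.

Draw $\omega^\circ$ with the law of $\omega$. For each set $K$ of the form $\gamma(I)$, independently draw $B_K\sim\chi(\gamma\omega^\circ)$. This law does not depend on the choice of $\gamma$. Indeed, any other choice is $\gamma\circ\eta$ with $\eta\in\Gamma_I$, and it produces the vector $\eta(\gamma\omega^\circ)$.

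Independently for each $K$, draw shares $(r_{K,i})_{i\in K}$ uniformly subject to $\sum_{i\in K}r_{K,i}=B_K$ in $\mathbb Z_q$. Any proper subfamily of these shares is uniform, whatever the value of $B_K$. Put
$$T_i^\circ:=\bigl(i,(r_{K,i})_{K\ni i}\bigr),$$
and number the possible tags from $0$ to $D-1$. Finally, draw $\sigma$ uniformly from $\Gamma$, independently, and set
$$\omega:=\sigma\omega^\circ,\qquad T:=\sigma T^\circ,\qquad B:=B_{\sigma(I)}.$$

Uniformity of $\sigma$ gives (1). Given $\sigma$, the vector $\omega$ has its original law and $B\sim\chi(\omega)$. Thus $(\omega,B)$ has the prescribed law and is independent of $\sigma$.

The tags $T_I$ contain the labels $(\sigma(i))_{i\in I}$ and all shares for $K=\sigma(I)$, which gives (2). Every other $K$ has the same size as $\sigma(I)$, so $T_I$ contains only a proper subfamily of its shares. Hence the law of $T_I$ given $(\sigma,\omega,B)$ depends only on $(\sigma,B)$. Averaging over the independent $\sigma$ gives (3). ∎

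### B.2 Storing the Tags

Take tags from Lemma 12 and independent uniform variables $V_i\in[0,1)$. Define
$$\omega_i^\ell:=2^{-\ell}\Bigl(\lfloor2^\ell\omega_i\rfloor+\frac{T_i+V_i}D\Bigr).$$
The law of $\omega^\ell$ is $\Gamma$-invariant, and $|\omega_i^\ell-\omega_i|\le2^{-\ell}$.

Let $p$ be the density of $\omega$, and let $p_\ell$ be its average on dyadic cubes of side $2^{-\ell}$. Each such cube is divided into $D^N$ equal cells, and $\omega^\ell$ is uniform given its cell. It therefore has a density at most $D^Np_\ell$. The functions $p_\ell$ are conditional expectations of $p$, so these densities are uniformly integrable.

Let $|G|\le1$ and $\varepsilon>0$. By Lusin's theorem and uniform integrability, there is a continuous $G':[0,1]^N\to[-1,1]$ such that $\{G\ne G'\}$ has probability at most $\varepsilon$ under the laws of $\omega$ and of every $\omega^\ell$. Uniform continuity gives $\limsup_\ell\mathbb E|G(\omega^\ell)-G(\omega)|\le4\varepsilon$. Thus $G(\omega^\ell)\to G(\omega)$ in $L^1$.

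The vector $\omega_I^\ell$ generates the same $\sigma$-algebra as $(\lfloor2^\ell S\rfloor,T_I,V_I)$. By Lemma 12(2)–(3) and martingale convergence,
$$\mathbb E[G(\omega)\mid\omega_I^\ell]=\mathbb E[G(\omega)\mid\lfloor2^\ell S\rfloor,B]\longrightarrow\mathbb E[G(\omega)\mid S,B]\quad\text{in }L^1.$$
Conditional expectation is an $L^1$ contraction, so the two limits prove the proposition. ∎

## Appendix C: Proof of Theorem 2

The proof has four steps:

1. Show that each certificate implies validity.
2. Use Proposition 1 to bound failure under every signal.
3. Obtain a bet by the Hahn–Banach theorem.
4. For symmetric procedures, find a hinge below that bet.

Unmarked integrals are with respect to $\lambda$.

### C.1 Certificates Imply Validity

If (2) holds and $P\in\mathcal P$, then
$$\operatorname{fail}(P)\le\mathbb E_P\Phi=\mathbb E_P\overline\Phi=\beta+\mu\cdot\mathbb E_Pc\le\beta.$$

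For a symmetric procedure, any law, and any $\sigma$-algebra $\mathcal F\supseteq\sigma(S)$,
$$\mathbb E[\Phi_a\mid\mathcal F]\ge h\bigl(a_j(S),\mathbb E[G_j\mid\mathcal F]\bigr)\quad\text{for every }j.\tag{2}$$
For finite stakes this is Jensen's inequality. For an infinite stake, $\mathbb E[G_j\mid\mathcal F]>0$ implies $P(G_j>0\mid\mathcal F)>0$, so the left side is infinite. In particular, $\mathbb E[\Phi_a\mid S]\ge1$ on the failure event. Hence $\operatorname{fail}(P)\le\mathbb E_P\Phi_a$ under every law. Under statement (3), this expectation is at most $\beta$ on $\mathcal P$.

### C.2 Failure under Signals

Assume from now on that the procedure is valid at level $\beta$. Let $\mathcal X$ be the space of $\Gamma_I$-invariant functions in $L^1(\lambda)$, and let $\mathcal X_+$ be its nonnegative cone. For $g\in\mathcal X_+$, define
$$F(g):=\|g\|_1\operatorname{fail}\bigl(g\lambda/\|g\|_1\bigr),\qquad F(0):=0.$$
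For a nonnegative $\Gamma$-invariant $p\in L^1$, put
$$\widehat F(p):=\sup\Bigl\{\sum_rF(g_r):\ p=\sum_rg_r\text{ is a finite sum with }g_r\in\mathcal X_+\Bigr\}.$$
This functional is positively homogeneous and superadditive, hence concave. It satisfies $0\le\widehat F(p)\le\int p$.

Suppose $p$ is a $\Gamma$-invariant probability density with $\int cp<0$ componentwise. A decomposition of $p$ defines a signal by $P(B=r\mid\omega)=g_r(\omega)/p(\omega)$. Given $B=r$, the data have density $g_r/\|g_r\|_1$. Therefore
$$\sum_rF(g_r)=P\bigl(\exists j:\ \mathbb E[G_j\mid S,B,U]>0\bigr).$$

Let $P_\ell$ be the laws from Proposition 1. Since $\mathbb E_{P_\ell}c\to\int cp$, they belong to $\mathcal P$ for large $\ell$. For a fixed seed, the conditional means of any finitely many $G_j$ converge jointly in probability. Having a strictly positive coordinate is an open condition. Exhausting the claims and applying Fatou's lemma over the seed gives
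$$\sum_rF(g_r)\le\liminf_\ell\operatorname{fail}(P_\ell)\le\beta.$$
Thus $\widehat F(p)\le\beta$ whenever $\int cp<0$.

It follows that the open convex set
$$\Bigl\{(v_0,v)\in\mathbb R^{1+d}:\ v_0>\beta-\widehat F(p),\ v>\int cp\ \text{ for some }\Gamma\text{-invariant probability density }p\Bigr\}$$
omits the origin. The set is upward closed. Separation therefore gives a nonzero $(\mu_0,\mu)\ge0$ with $\mu_0(\beta-\widehat F(p))+\mu\cdot\int cp\ge0$ for all such $p$. Strict feasibility of the model forces $\mu_0>0$, and we normalize $\mu_0=1$. With $b:=\beta+\mu\cdot\overline c$, homogeneity yields
$$\widehat F(p)\le\int bp\quad\text{for every nonnegative }\Gamma\text{-invariant }p\in L^1.\tag{3}$$

### C.3 Constructing the Bet

For $f\in\mathcal X$, define
$$\psi(f):=\inf\Bigl\{\int bp-\sum_rF(g_r)\Bigr\}.$$
The infimum is over $\Gamma$-invariant $p\in L^1$, of any sign, and finite, possibly empty, lists $g_r\in\mathcal X_+$ such that $f+\sum_rg_r\le p$.

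Taking $p=|\Gamma|\,\overline{|f|}$ and the empty list gives
$$\psi(f)\le|\Gamma|\,\|b\|_\infty\|f\|_1.\tag{4}$$
Scaling feasible choices shows that $\psi(tf)=t\psi(f)$ for $t>0$. Adding the functions $p$ and concatenating the lists shows that $\psi$ is subadditive.

If $\sum_rg_r\le p$, then $p\ge0$ and the remainder $p-\sum_rg_r$ lies in $\mathcal X_+$. Since $F\ge0$, inequality (3) gives $\sum_rF(g_r)\le\int bp$. Hence $\psi(0)=0$. It follows that $\psi(f)\ge-\psi(-f)>-\infty$, so $\psi$ is a finite sublinear functional.

The Hahn–Banach theorem gives a linear functional $\Lambda\le\psi$ on $\mathcal X$, which is continuous by (4). The space $\mathcal X$ is $L^1$ of the $\Gamma_I$-invariant $\sigma$-algebra. Thus $\Lambda(f)=\int\Phi f$ for a bounded $\Gamma_I$-invariant $\Phi$.

For $g\in\mathcal X_+$, take $p=0$ and the one-element list $g$ to obtain $\psi(-g)\le-F(g)$. Therefore
$$\int\Phi g\ge F(g)\ge0.\tag{5}$$
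This shows that $\Phi\ge0$ and that $\operatorname{fail}(P)\le\mathbb E_P\Phi$ on $\mathcal P_{\Gamma_I}$.

For $\Gamma$-invariant $p$, we have $\psi(\pm p)\le\pm\int bp$. Hence $\int\overline\Phi p=\int\Phi p=\int bp$ for all such $p$, and $\overline\Phi=b$ almost everywhere. This proves statement (2).

### C.4 Extracting the Stakes

Suppose the procedure is symmetric. Fix $j$, and write $G=G_j$ and $\omega=(s,y)$, where $s=\omega_I$. It suffices to find a stake with $h(a(s),G)\le\Phi$ almost everywhere.

Call a bounded measurable $f\ge0$ *refuting* if, for each $s$, either $f(s,\cdot)=0$ almost everywhere or $\int G(s,y)f(s,y)\,dy>0$. This property is preserved by sums. It is also preserved by the action of $\Gamma_I$, which fixes $G$ and permutes the coordinates of $s$ and of $y$ separately. The $\Gamma_I$-average $\tilde f$ of a refuting $f$ is therefore refuting, so $F(\tilde f)=\int\tilde f$. By (5) and the invariance of $\Phi$,
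$$\int(\Phi-1)f\ge0\quad\text{for every refuting }f.\tag{6}$$

Taking $f=\mathbf 1\{G>0,\Phi<1\}$ shows that $\Phi\ge1$ almost everywhere on $\{G>0\}$. Define
$$a(s):=\operatorname*{ess\,inf}_{y:\,G(s,y)>0}\frac{\Phi(s,y)-1}{G(s,y)},$$
with $a(s)=\infty$ if this set of $y$ is null. For real $r$, let $A_+:=\{G>0,\ \Phi<1+rG\}$. Then $a(s)<r$ exactly when the $s$-section of $A_+$ has positive measure, so $a$ is measurable. It is nonnegative almost everywhere, and we set it to zero on the exceptional set.

By definition, $h(a,G)\le\Phi$ almost everywhere on $\{G>0\}$. Where $a=\infty$ and $G\le0$, the payoff is zero. It remains to treat $a<\infty$ and $G\le0$.

Fix a rational $r>0$, and suppose
$$A_-:=\{a(s)<r,\ G\le0,\ \Phi<1+rG\}$$
has positive measure. For $s$ with $a(s)<r$, put
$$t(s):=\frac{-\int G\mathbf 1_{A_-}\,dy}{\int G\mathbf 1_{A_+}\,dy}\in[0,\infty).$$
Choose $C$ so large that $E:=\{s:a(s)<r,\ t(s)\le C\}$ satisfies $\lambda(A_-\cap\{s\in E\})>0$. Define
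$$f_\varepsilon:=\mathbf 1_E(s)\bigl(\mathbf 1_{A_-}+(t(s)+\varepsilon)\mathbf 1_{A_+}\bigr).$$
This function is refuting for every $\varepsilon>0$, and $\int Gf_0=0$. Letting $\varepsilon\downarrow0$ in (6) gives
$$0\le\int(\Phi-1)f_0=\int(\Phi-1-rG)f_0<0,$$
a contradiction.

Thus, almost everywhere on $\{a<\infty,G\le0\}$, we have $\Phi\ge1+rG$ for all rational $r>a(s)$. Let $r\downarrow a(s)$ and use $\Phi\ge0$ to obtain $h(a,G)\le\Phi$. Doing this for each $j$ gives $\Phi_a\le\Phi$ almost everywhere, which proves statement (3). ∎

## Appendix D: Proofs of Corollaries 3–5

**Corollary 3.** Let $x$ be the full feature vector, and put $\tilde a_j:=\mathbb E_\lambda[a_j(S)\mid x_I]$. Since $\lambda$ is a product measure, this also equals $\mathbb E_\lambda[a_j(S)\mid x]$. Each $G_j$ is constant given $x$, so Jensen's inequality gives
$$h(\tilde a_j,G_j)\le\mathbb E_\lambda[\Phi_a\mid x].$$
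If $\tilde a_j=\infty$, this is trivial for $G_j\le0$, and both sides are infinite for $G_j>0$. Take the supremum over $j$ and average over $\Gamma$ to get $\overline{\Phi_{\tilde a}}\le\beta+\mu\cdot\overline c$. Every feature vector has positive mass, so this holds everywhere. The argument in C.1 then needs no density.

For the linear program, assign an infinite stake wherever $G_j(s,\cdot)\le0$ identically. All other stakes must be finite, and the constraints are convex and piecewise linear in them. ∎

**Corollary 4.** We have $\mathbb E_P\Phi_a\le\beta$. For part (1), inequality (2) shows that the nonnegative martingale $\mathbb E[\Phi_a\mid\mathcal F_t]$ reaches one on the stated event. Apply Ville's maximal inequality. For part (2), $\operatorname{fail}(Q)\le\mathbb E_Q\Phi_a\le C\beta$. For part (3), inequality (2) shows that the stated event implies $\mathbb E[\Phi_a\mid S]>1-V$, including when the stake is zero or infinite. This has probability at most $\mathbb E\Phi_a$. ∎

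**Corollary 5.** By Theorem 2 and C.1, validity is equivalent to the existence of a stake with $\mathbb E_Ph(a,W-\delta)\le\beta$ on $\mathcal P$. Replacing $a$ by $\min\{a,1/\delta\}$ does not increase the payoff for either value of $W$. For $a=\theta/\delta$ with $\theta\in[0,1]$, the payoff is $1-\theta+\theta W/\delta$. ∎

## Appendix E: Proof of Theorem 6

Suppose (2) holds. Under a mixture, regard $Q$ as random. Then $\rho=\mathbb E[R_Q(S)\mid S]$. The argument in C.1, applied to $R_Q(S)-\delta(S)$, gives (1).

Conversely, assume (1). For $N>n$, put
$$\varepsilon_N:=(n+1)^2/N,\qquad\eta_N:=\sqrt{\varepsilon_N},\qquad\beta_N:=\min\{1,\beta+\varepsilon_N+4\eta_N\}.$$
Let $P$ be an exchangeable law on $N$ coordinates with a density. Let $P'$ be the mixture from Lemma 9, with conditional error $\rho'$. Lemma 8 and Markov's inequality give
$$P(\rho>\delta(S)+\eta_N)\le P(\rho'>\delta(S))+P(|\rho-\rho'|>\eta_N)\le\beta+\varepsilon_N+4\eta_N.$$
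Thus the symmetric claim $W-\delta(S)-\eta_N$ is valid at level $\beta_N$. Theorem 2, with $d=0$, supplies a stake $a_N$. Apply inequality (2) under $Q^N$ to obtain
$$\mathbb E_{Q^n}h\bigl(a_N,R_Q-\delta-\eta_N\bigr)\le\beta_N\quad\text{for all }Q\ll\lambda_1.$$

Both $\eta_N$ and $\beta_N$ are nonincreasing. By monotonicity and convexity of $h$, every convex combination $\tilde a_N$ of $a_N,a_{N+1},\ldots$ satisfies the same inequality. Lemma 10, under $\lambda_1^n$, gives such combinations converging almost everywhere along a subsequence to a stake $a$. This stake does not depend on $Q$. Joint lower semicontinuity of $h$ and Fatou's lemma prove (2). ∎

## Appendix F: Proof of Theorem 7

For finite $m$, put $N=n+m$. An $n$-subset $K\subseteq[N]$ divides the remaining ranks into $n+1$ gaps, of sizes $M_1(K),\ldots,M_{n+1}(K)$. If $K$ is uniform, these sizes form a uniform weak composition of $m$, so they are exchangeable. The sum of any $k$ of them has the law of $mW_{k,m}$. To see this for the top $k$ gaps, generate the ranks from $N$ independent uniform scores and condition on the $k$th largest training score.

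### F.1 Attaining Every Contraction

We prove part (1), first for finite $m$.

*Reduction to ranks.* Enumerate a countably infinite subset of $Z$. Color each $(n+1)$-subset, listed in increasing index order, by the set of positions $i$ with $L(z_{-i},z_i)=1$. The infinite Ramsey theorem gives a subsequence $z_1,z_2,\ldots$ on which this color is a fixed set $\mathcal R\subseteq[n+1]$, with $|\mathcal R|=k$. Suppose the data are $N$ distinct terms of this subsequence, and the training sample occupies the ranks $K$. Then
$$W=w(K):=\frac1m\sum_{r\in\mathcal R}M_r(K).$$

*Choice of signal.* Fix $\varepsilon>0$ and draw $x$ from Lemma 11. Let $\xi$ be a uniformly random ordering of $x$, and let $K$ be the set of ranks of $\xi_1,\ldots,\xi_n$. Then $K$ is uniform and independent of $x$, and $w(K)$ has the law of $W_{k,m}$.

By Strassen's theorem, we can generate $Y$ from $w(K)$ and independent randomness so that $\mathbb E[w(K)\mid Y]=Y$. Put $B:=\lfloor Y/\varepsilon\rfloor$. This is a signal for $\xi$, and
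$$|\mathbb E[w(K)\mid B]-Y|\le\varepsilon.$$

The vector $\xi_{[n]}$ is $x_K$ in uniformly random order. By Lemma 11, the law of $(\xi_{[n]},K,B)$ is within $\varepsilon$ of a law under which $\xi_{[n]}$ is independent of $(K,B)$, and $(K,B)$ has the same marginal. Lemma 8 gives
$$\mathbb E\bigl|\mathbb E[w(K)\mid\xi_{[n]},B]-\mathbb E[w(K)\mid B]\bigr|\le4\varepsilon.$$

*Embedding.* Apply Lemma 12 to $(\xi,B)$, and set $\omega_i:=z_{D\xi_i+T_i}$. These data are exchangeable and distinct, and their indices have the same ranks as $\xi$. The training sample generates the same $\sigma$-algebra as $(\xi_{[n]},T_{[n]})$. Hence
$$\rho=\mathbb E[w(K)\mid\xi_{[n]},T_{[n]}]=\mathbb E[w(K)\mid\xi_{[n]},B],$$
and $\mathbb E|\rho-Y|\le5\varepsilon$. This proves part (1) for finite $m$.

For $m=\infty$, note that $Y\le_{\rm cx}W_{k,\infty}\le_{\rm cx}W_{k,m'}$ for every finite $m'$. Apply the construction with extension size $m'$ and $\varepsilon=1/m'$. Then replace the law by the mixture from Lemma 9. As $m'\to\infty$, the change in the law of the first $n+1$ coordinates vanishes in total variation. By Lemma 8, the conditional error still converges to $Y$ in distribution.

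### F.2 The Threshold Rule

For finite $m$, break score ties with independent uniform variables, and let $K$ be the resulting training ranks. Exchangeability makes $K$ uniform. Every strict exceedance lies in one of the top $k$ gaps, so $W$ is bounded above by a variable with the law of $W_{k,m}$. For nondecreasing convex $\varphi$,
$$\mathbb E\varphi(\rho)\le\mathbb E\varphi(W)\le\mathbb E\varphi(W_{k,m}).$$
For an infinite sequence, this holds for every finite $m$ with the same $\rho$. Letting $m\to\infty$ completes part (2).

### F.3 Optimal Bounds

Write $W_*:=W_{k,m}$.

*Lower bounds.* Suppose $\delta<\operatorname{CVaR}_\beta(W_*)$. Choose $t\in(\beta,1)$ with $\delta<\operatorname{CVaR}_t(W_*)$. Let $A$ select the upper $t$ fraction of the law of $W_*$, randomizing at a boundary atom. Then $Y:=\mathbb E[W_*\mid\mathbf 1_A]$ satisfies $Y\le_{\rm cx}W_*$ and $P(Y>\delta)\ge t$. Along the laws in part (1),
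$$\liminf P(\rho>\delta)\ge t>\beta.$$
This proves the lower bound in part (3).

Now suppose an independent random bound has a median $\delta_0<\operatorname{CVaR}_{2\beta}(W_*)$. The same argument gives a law with $P(\rho>\delta_0)>2\beta$. The random bound is at most $\delta_0$ with probability at least $1/2$, so it fails with probability greater than $\beta$.

*Upper bounds.* For real $u$, put $e_u:=\mathbb E[W_*-u]_+$. By part (2), the threshold rule satisfies $\mathbb E[\rho-u]_+\le e_u$. Let $V$ be independent and uniform on $(0,1)$. If $e_u>0$, then
$$P\Bigl(\rho>u+\frac{e_u}\beta\Bigr)\le P\Bigl(\rho>u+\frac{Ve_u}\beta\Bigr)\le\frac{\beta\,\mathbb E[\rho-u]_+}{e_u}\le\beta.$$
If $e_u=0$, both probabilities vanish. Minimizing $u+e_u/\beta$ proves part (3). The randomized bound has median $u+e_u/(2\beta)$, and minimizing this proves part (4). ∎
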